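# Approximating Minimal Decision Bireducts: A Cube-Root Algorithm and a Matching Bound under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-bireduct of a decision system $\mathbb A=(U,A\cup\{d\})$ consists of an irreducible set of attributes and a non-extendable set of at least $(1-\varepsilon)|U|$ objects on which those attributes determine the decision. Stawicki and Ślęzak proved that minimizing the number of attributes is NP-hard. We give a deterministic polynomial-time algorithm with approximation ratio $O(|U|^{1/3}\log^3|U|)$. Assuming the randomized Exponential Time Hypothesis, we show that the ratio $|U|^{1/3-\eta}$ cannot be achieved in polynomial time, for any fixed rational $\varepsilon\in(0,1)$ and any $\eta>0$. The hard systems are consistent and have quasi-polynomially many binary attributes.

**Keywords:** Bireducts, Approximation Algorithms, Hardness of Approximation, Exponential Time Hypothesis.

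## 1 Introduction

A decision reduct is an irreducible set of attributes that determines the decision [1]. For noisy data, this requirement is usually relaxed. One may ask for a prescribed classification accuracy, as in approximate reducts [2], or for a prescribed fraction of discerned pairs, as in partial reducts [3]. The second task is a partial set cover problem, so the greedy algorithm solves it within a logarithmic factor.

Decision bireducts [4] are tied to the first task, as they list the objects on which the selected attributes work. Stawicki and Ślęzak [5] showed that, for each fixed $\varepsilon\in[0,1)$, it is NP-hard to find a bireduct with the fewest attributes among those retaining at least $(1-\varepsilon)|U|$ objects. Further NP-hardness results appear in [6]. To our knowledge, the best achievable approximation ratio has not been determined.

We show that the ratio $O(|U|^{1/3}\log^3|U|)$ is always achievable in polynomial time. We also show that, under the randomized Exponential Time Hypothesis (ETH), the exponent $1/3$ is optimal for every rational $\varepsilon\in(0,1)$. This hypothesis is stronger than $\mathrm P\ne\mathrm{NP}$, which suffices to exclude exact algorithms. Ratios are measured in the number of objects, and running times in the size of the whole table. Our hard tables have $2^{(\log|U|)^{O(1)}}$ attributes.

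Section 2 fixes the notation. Section 3 proves an agreement result for lists of polynomials, and Section 4 derives the lower bound from it. Section 5, which depends only on Section 2, presents the algorithm. Section 6 lists the remaining questions.

## 2 Basics of $\varepsilon$-Bireducts

Let $\mathbb A=(U,A\cup\{d\})$ be a decision system with $N=|U|$ objects, attributes $A$ and decision $d$. We write $B\Rrightarrow_X d$ if any two objects of $X\subseteq U$ with different decisions differ on some attribute of $B\subseteq A$. The system is *consistent* if $A\Rrightarrow_U d$.

**Definition 1.** [4,5] *A pair $(B,X)$ is a decision bireduct if $B\Rrightarrow_X d$, and this fails whenever $B$ is replaced by a proper subset or $X$ by a proper superset. It is an $\varepsilon$-bireduct if also $|X|\ge(1-\varepsilon)N$. The problem M$\varepsilon$DBP asks for an $\varepsilon$-bireduct with minimum $|B|$.*

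We denote this minimum by $\mathrm{opt}$. An algorithm has *ratio* $\rho$ if it returns an $\varepsilon$-bireduct with $|B|\le\rho\cdot\mathrm{opt}$ whenever an $\varepsilon$-bireduct exists.

For $S\subseteq U$, let $n_v(S)$ count the objects of $S$ with decision $v$. Let $S/B$ be the partition of $S$ into *$B$-classes*, that is, classes of objects that agree on $B$. Put
$$m(S)=\max_v n_v(S),\qquad m_B(S)=\sum_{P\in S/B}m(P).$$
Thus $m_B(S)$ is the largest size of a set $X\subseteq S$ with $B\Rrightarrow_X d$. It is nondecreasing in both $B$ and $S$. Call $B$ *feasible* if $m_B(U)\ge T$, where $T=\lceil(1-\varepsilon)N\rceil$. The following correspondence lets us work with feasible sets only.

**Proposition 1.** (cf. [5,7]) *If $(B,X)$ is an $\varepsilon$-bireduct, then $B$ is feasible. From any feasible $B$, one can compute in polynomial time an $\varepsilon$-bireduct $(B',X)$ with $B'\subseteq B$.*

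*Proof.* The first claim is immediate. For the second, remove attributes while feasibility is preserved, obtaining $B'$. From each $B'$-class, put into $X$ the objects with one most frequent decision. This $X$ has maximum size, so it cannot be extended. A proper subset $C$ of $B'$ with $C\Rrightarrow_X d$ would be feasible, contrary to the choice of $B'$. □

Randomized ETH states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. By sparsification [8] and the usual occurrence reduction [9], it excludes time $2^{o(n)}$ for formulas with $n$ clauses, at most three literals per clause and at most three occurrences per variable. All formulas below have this form.

## 3 Polynomial Labels and Their Agreement

The attributes of our hard systems will be restrictions of a polynomial encoding of a truth assignment. Following Dinur and Manurangsi [10], we use a subexponential reduction in which the number of labels is much larger than the parameter that measures the gap. Their agreement theorem concerns one local function for each subset in a family. We need to handle lists of local functions that are almost as long as the family itself.

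Fix a rational $\eta\in(0,1/3)$ and the constants
$$s=\lceil4/\eta\rceil+1,\qquad D_0=(6s)^{3s^2},\qquad D=s(D_0+1),\qquad r=5\cdot D!.$$
For a formula $\varphi$ with $n$ clauses, put
$$h=\lceil(100n)^{1/D}\rceil,\quad q=4Dh,\quad R=2^{\lceil\sqrt h\rceil},\quad L=R^{1-\eta},\quad H=\lceil R^{1-\eta/4}\rceil .$$
Let $\mathbb F$ be a field of prime order $p\in[R^{6D},2R^{6D}]$. In Sections 3 and 4, $n$ is sufficiently large, and asymptotic bounds depend only on $\eta$ and $\varepsilon$. Note that $n^{O(1)}=R^{o(1)}$.

Let $\mathcal S_j$ be the space of $r$-tuples of symmetric polynomials over $\mathbb F$ in $j$ variables, of degree at most $q$ in each variable. In particular, $\mathcal S_0=\mathbb F^r$. For $g\in\mathcal S_j$, let $g[\alpha]\in\mathcal S_{j-1}$ result from substituting $\alpha$ for one variable. For a set $E\subseteq\mathbb F$, let $g[E]$ result from substituting all elements of $E$, in any order. If $g\neq0$, then $g[\alpha]=0$ for at most $q$ values of $\alpha$.

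**Definition 2.** *A pair $(\alpha,g)\in\mathbb F\times\mathcal S_j$ lies at the point $\alpha$. Two such pairs $(\alpha,g)$ and $(\beta,g')$ are compatible if $\alpha\ne\beta$ and $g[\beta]=g'[\alpha]$.*

We start with symmetric versions of two facts behind the low-degree test of Raz and Safra [11].

**Proposition 2.** *Let $j\ge2$ and consider pairs in $\mathbb F\times\mathcal S_j$.*

*(a) If two distinct pairs are incompatible, then the pairs compatible with both lie at no more than $q$ points.*

*(b) If $(\alpha_1,g_1),\dots,(\alpha_l,g_l)$ are pairwise compatible, then some $f\in\mathcal S_{j+1}$ satisfies $f[\alpha_i]=g_i$ for all $i$.*

*Proof.* (a) Let the pairs be $(\alpha,g)$ and $(\beta,g')$, and let a pair at $\gamma$ be compatible with both. If $\alpha=\beta$, then $(g-g')[\gamma]=0$. Otherwise $(g[\beta]-g'[\alpha])[\gamma]=0$. In each case the tuple in parentheses is nonzero.

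(b) We argue componentwise. For any $\alpha$, a symmetric polynomial $w$ in $j$ variables has a symmetric extension $\tilde w$ to $j+1$ variables with the same bound on individual degrees and with $\tilde w[\alpha]=w$. To obtain it, expand $w$ in monomial symmetric polynomials of the $x_i-\alpha$, and use the same expansion in $j+1$ variables.

Suppose that $f$ works for the first $l-1$ pairs, starting from $f=0$. Put $V(x)=\prod_{i<l}(x-\alpha_i)$. By compatibility, $g_l-f[\alpha_l]$ vanishes when any variable is set to $\alpha_i$ with $i<l$. Hence it equals $V(x_1)\cdots V(x_j)\,w$ for a symmetric $w$. If $w=0$, we are done. Otherwise $w$ has individual degrees at most $q-l+1$. Extend it at $\alpha_l$, and add $V(\alpha_l)^{-1}V(x_1)\cdots V(x_{j+1})\,\tilde w$ to $f$. □

The next encoding combines a layout of the formula in an array, in the spirit of [12], with the certification of vanishing on a grid by quotient polynomials [13].

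**Proposition 3.** *Given $\varphi$, there is a polynomial-time test on triples from $\mathbb F\times\mathbb F\times\mathcal S_{D-2}$ with the following properties.*

*(a) If $\varphi$ is satisfiable, then for some $f\in\mathcal S_D$ all triples $(\alpha,\beta,f[\alpha][\beta])$ pass.*

*(b) Let $f\in\mathcal S_D$. Suppose that there are more than $4q$ values $\alpha$, each having more than $4q$ values $\beta$ for which $(\alpha,\beta,f[\alpha][\beta])$ passes. Then $\varphi$ is satisfiable.*

*Proof.* Let $I=\{1,\dots,h\}\subseteq\mathbb F$, and regard $I^D$ as an array of cells. A *row* fixes coordinates 1 and 2, and a *column* fixes coordinates 3 and 4. A row and a column share $h^{D-4}$ cells.

Distribute the variables of $\varphi$ evenly among the $h^2$ columns. The variables of one column have at most $12n/h^2\le0.12h^{D-2}$ occurrences. Now assign the clauses to rows one at a time, giving each occurrence its own cell in the row of its clause and the column of its variable. At any time, at most $0.24h^2$ intersections of a given column with rows are at least half full. Hence some row has room in all the columns, at most three, needed by the next clause.

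Associate an unknown with each cell. For each variable, impose $y^2=y$ on its first occurrence $y$, and $y'=y$ on every other occurrence $y'$. For each clause, impose the usual product equation of degree at most three. This system is solvable over $\mathbb F$ exactly when $\varphi$ is satisfiable.

Each row has at most $h^{D-2}$ clause equations, and each column has at most $h^{D-2}$ variable equations. Index both kinds by $j\in I^{D-2}$, padding with $0=0$. By interpolation there are polynomials $\Phi_j(\alpha,\beta,\mathbf y)$ and $\Phi'_j(\alpha,\beta,\mathbf y)$ that, for $(\alpha,\beta)\in I^2$, give the $j$-th equation of row $(\alpha,\beta)$ and of column $(\alpha,\beta)$, respectively. They have degree less than $h$ in each of $\alpha,\beta$, and degree at most three in the vector $\mathbf y$ of $h^{D-2}$ entries.

Every polynomial in $D$ variables is a combination, with symmetric coefficients, of the $D!$ monomials $x_1^{i_1}\cdots x_D^{i_D}$ with $0\le i_l<l$ [14]. Taking homogeneous parts shows that the coefficients need no larger total degree than the polynomial. Thus each $f\in\mathcal S_D$, read as a list of coefficients, encodes five polynomials $F_0,\dots,F_4$. Any five polynomials of total degree at most $q$ can be so encoded.

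Put $Z(x)=\prod_{i\in I}(x-i)$. The test checks, for all $j\in I^{D-2}$, that
$$\begin{aligned}
\Phi_j\big(\alpha,\beta,(F_0(\alpha,\beta,u))_{u}\big)&=Z(\alpha)F_1(\alpha,\beta,j)+Z(\beta)F_2(\alpha,\beta,j),\\
\Phi'_j\big(\alpha,\beta,(F_0(u_1,u_2,\alpha,\beta,u_3,\dots,u_{D-2}))_{u}\big)&=Z(\alpha)F_3(\alpha,\beta,j)+Z(\beta)F_4(\alpha,\beta,j),
\end{aligned}\tag{1}$$
where $u$ ranges over $I^{D-2}$. Every evaluation point of an $F_i$ has $\alpha$ and $\beta$ as two of its coordinates. So (1) uses $f$ only through $f[\alpha][\beta]$, and it defines a test on arbitrary triples.

For (a), let $F_0$ interpolate a solution, with individual degrees less than $h$. The left sides of (1) vanish on $I^2$ and have individual degrees less than $4h$. Division by $Z(\alpha)$ and $Z(\beta)$, followed by interpolation over $j$, gives $F_1,\dots,F_4$ of total degree at most $q$.

For (b), both sides of (1) have degree at most $h+3(q+D)\le4q$ in each of $\alpha,\beta$. The hypothesis therefore makes (1) an identity. Its right sides vanish on $I^2$, so the values of $F_0$ on $I^D$ solve the system. □

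We will substitute only values from a small random subset of $\mathbb F$. This limits the ways in which two polynomials can agree by accident.

**Proposition 4.** *There is $W=n^{O(1)}$ such that, with probability $1-o(1)$, $R$ independent uniform elements of $\mathbb F$ are distinct and form a set $\Omega$ with the following property. For every nonzero $w\in\mathcal S_{D-2}$, there are at most $W$ inclusion-minimal sets $E\subseteq\Omega$ with $|E|\le D-2$ and $w[E]=0$.*

*Proof.* A repetition has probability at most $R^2/p$. Put $b=2r(q+1)^D+2$. For a set $J\subseteq\{1,\dots,R\}$, write $w[J]$ for the substitution of the random elements indexed by $J$.

Fix $w$ and pairwise disjoint index sets $J_0,\dots,J_b$, with $J_i\ne\emptyset$ and $|J_0\cup J_i|\le D-2$ for $i\ge1$. Condition on the elements indexed by $J_0$, and suppose that $w[J_0]\ne0$. The events $w[J_0\cup J_i]=0$ are independent. Each forces a fixed nonzero polynomial of degree at most $Dq$ to vanish at a uniform point, which has probability at most $Dq/p$ [15]. There are at most $p^{b/2-1}$ choices of $w$ and $R^{2Db}$ choices of index sets. So the probability that, for some choice, $w[J_0]\neq 0$ and all $b$ events occur is at most
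$$p^{b/2-1}\,(R^{2D}Dq/p)^b\le1/p .$$

Outside this event, the minimal sets for a given $w$ contain no *sunflower* of size $b$, that is, no $b$ sets whose pairwise intersections all coincide. Indeed, by minimality, $w$ would not vanish on the common intersection. A family of $j$-element sets without such a sunflower has at most $j!\,(b-1)^j$ members [16]. We can take $W=D\cdot D!\cdot b^D$. □

Fix such an $\Omega$. The next statement finds many pairwise compatible pairs in a dense family.

**Proposition 5.** *Let $\mathcal V\subseteq\Omega\times\mathcal S_{D-2}$ be nonempty, with at most $L$ members at each point. If every member is compatible with members at $4H$ or more points, then $\mathcal V$ contains $H$ pairwise compatible members.*

*Proof.* Consider $v=(\alpha,g)\in\mathcal V$. At most $qL\le2H$ points $\beta$ satisfy $g[\beta]=g'[\beta]$ for another member $(\alpha,g')$. Choose a set $\mathcal N(v)$ of $2H$ members compatible with $v$, lying at distinct points and avoiding these $\beta$. If $u\in\mathcal N(v)$, then $v$ is determined by $u$ and the point of $v$. By Proposition 2(a), two distinct incompatible members thus lie together in at most $q$ of the sets $\mathcal N(v)$.

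By averaging, some $\mathcal N(v)$ contains at most $q|\mathcal V|\le qRL=o(H^2)$ pairs of distinct incompatible members. All but $o(H)$ of its members are therefore incompatible with at most $H/2$ of the others. Any two such members are both compatible with at least $H-2>q$ members at distinct points. By Proposition 2(a), they are compatible. □

**Definition 3.** *A label is a pair $(\beta,g)\in\Omega\times\mathcal S_{D-1}$. It is valid if $(\alpha,\beta,g[\alpha])$ passes the test for all $\alpha\in\Omega$. Its value on a $D$-element set $Y\subseteq\Omega$ containing $\beta$ is $g[Y\setminus\{\beta\}]\in\mathbb F^r$. Given a set $\Lambda$ of labels, a pair $(Y,w)$ is rich if at least $D_0$ points of $Y$ carry a label of $\Lambda$ whose value on $Y$ is $w$.*

**Proposition 6.** *Let $\varphi$ be unsatisfiable, and let $\Lambda$ be a set of valid labels with at most $L$ labels at each point. Then there are $o(R^D)$ rich pairs.*

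*Proof.* Call a label, valid or not, a *centre* if it is compatible with members of $\Lambda$ at $H$ or more points.

*Step 1: there are fewer than $H$ centres.* Otherwise take $H$ centres, and let each choose $H$ compatible members of $\Lambda$ at distinct points. Let $\Gamma(\ell)$ be the set of centres that chose $\ell\in\Lambda$. Then
$$\sum_\ell|\Gamma(\ell)|=H^2,\qquad \sum_\ell|\Gamma(\ell)|^2\ge H^4/(RL).$$
By Proposition 2(a), the number of ordered pairs of equal or incompatible centres in $\Gamma(\ell)$, summed over $\ell$, is at most $(q+1)H^2$. In some nonempty $\Gamma(\ell)$, the fraction of such pairs is thus at most $(q+1)RL/H^2\le R^{-\eta/2+o(1)}$.

Hence $4q+1$ independent uniform members of this $\Gamma(\ell)$ are pairwise compatible with positive probability. By Proposition 2(b), they then have the form $(\alpha,f[\alpha])$ for a single $f\in\mathcal S_D$. Each is compatible with valid labels $(\beta,g)$ at $H>4q$ points, and for these $g[\alpha]=f[\alpha][\beta]$. Proposition 3(b) now makes $\varphi$ satisfiable, a contradiction.

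*Step 2: colouring.* For each rich pair $(Y,w)$, fix $D_0$ witnessing labels at distinct points. Any witness, together with $Y$, determines $w$. Join every two witnesses $(\alpha,g)$ and $(\beta,g')$ by an edge, and put $\delta=g[\beta]-g'[\alpha]$. Then $\delta[Y\setminus\{\alpha,\beta\}]=0$. Give the edge the colour $*$ if $\delta=0$. Otherwise, give it a colour $\gamma\in Y\setminus\{\alpha,\beta\}$ with $\delta[\gamma]=0$, if there is one.

If an edge stays uncoloured, then $Y\setminus\{\alpha,\beta\}$ contains a minimal vanishing set of $\delta$ with at least two elements. By Proposition 4, the number of rich pairs with an uncoloured edge is at most
$$(RL)^2\,W\,R^{D-4}=R^{D-2\eta+o(1)}.$$
Discard these pairs.

*Step 3: few colours at each witness.* Suppose that some witness meets $3s$ distinct colours $\gamma_i\ne*$, on edges leading to witnesses at points $\alpha_i$. Each set $\{\alpha_i,\gamma_i\}$ intersects at most two of the others, so $s$ of these sets are pairwise disjoint. None contains the point of the first witness. Once the two labels of such an edge are given, its colour has at most $q$ possible values. Hence the number of these rich pairs is at most
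$$(RL)^{s+1}q^sR^{D-2s-1}=R^{D+1-\eta(s+1)+o(1)}=o(R^D).$$
Discard them too. Every witness of a remaining pair meets at most $3s$ colours, including $*$.

We apply the Ramsey argument for local colourings [17]. Pick a witness, record its most frequent colour, and keep only the witnesses joined to it in that colour. Repeat within the kept set. Each round keeps at least a $1/(6s)$ fraction, so some witness survives $3s^2$ rounds. It meets all the recorded colours, so one colour was recorded at least $s$ times. This gives $s$ witnesses all of whose mutual edges have the same colour.

Let $\gamma$ be that colour. If the colour is $*$, let $\gamma$ instead be any point of $Y$ other than the points of these $s$ witnesses. In both cases none of these witnesses $(\alpha,g)$ lies at $\gamma$, and their restrictions $(\alpha,g[\gamma])$ are pairwise compatible members of
$$\mathcal V_\gamma=\{(\alpha,g[\gamma]):(\alpha,g)\in\Lambda,\ \alpha\ne\gamma\}.$$

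*Step 4: counting the remaining pairs.* For each $\gamma\in\Omega$, first delete from $\mathcal V_\gamma$ all members $(\alpha,\bar g[\alpha])$ for which $(\gamma,\bar g)$ is a centre. Then, as long as possible, delete a member that is compatible with remaining members at fewer than $4H$ points.

This process empties $\mathcal V_\gamma$. Otherwise, Propositions 5 and 2(b) would give $H$ remaining members $(\alpha,\bar g[\alpha])$ at distinct points, with a single $\bar g\in\mathcal S_{D-1}$. Then $(\gamma,\bar g)$ would be a centre, and these members would have been deleted at the start.

Consider a remaining rich pair and its $s$ members of $\mathcal V_\gamma$. If one of them was deleted at the start, then $w=\bar g[Y\setminus\{\gamma\}]$ for a centre $(\gamma,\bar g)$. By Step 1, there are at most $HR^{D-1}=o(R^D)$ such pairs. Otherwise, specify $\gamma$ and the earliest deleted of the $s$ members. Each of the other $s-1$ points then has fewer than $4H$ possibilities, and the specified member together with $Y$ determines $w$. The number of these pairs is at most
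$$R\cdot RL\cdot(4H)^{s-1}R^{D-1-s}=O\big(R^{D+1-\eta-\eta(s-1)/4}\big)=O(R^{D-\eta}).\qquad\square$$

## 4 Hardness of Bireduct Approximation

We now turn Proposition 6 into a covering gap. As in Khot's quasi-random PCP [18], a satisfying assignment will yield a small set that passes unusually many random tests.

**Definition 4.** *A probe is a pair $(Y,O)$, where $Y\subseteq\Omega$, $|Y|=D$ and $O\subseteq\mathbb F^r$. A label matches the probe if it lies at a point of $Y$ and its value on $Y$ belongs to $O$. A set of labels covers the probe if it contains a matching label at every point of $Y$.*

In a *random probe*, $Y$ is uniform, and $O$ includes each element independently with probability $1/R$. Put $K=\lfloor R^{2-2\eta}\rfloor$.

**Proposition 7.** *If $\varphi$ is satisfiable, then some set of $R$ valid labels covers a random probe with probability $1/R$. Otherwise, every set of at most $K$ valid labels covers it with probability $o(1/R)$.*

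*Proof.* In the first case, take the labels $(\alpha,f[\alpha])$, $\alpha\in\Omega$, with $f$ from Proposition 3(a). They cover $(Y,O)$ exactly when $f[Y]\in O$.

In the second case, call a point *heavy* if it carries more than $L$ of the given labels. There are at most $R^{1-\eta}$ heavy points. So $Y$ contains $s$ or more of them with probability $O(R^{-\eta s})=O(R^{-4})$.

Let $\Lambda$ consist of the given labels at the other points. By Proposition 6, the probability that $O$ contains a value $w$ for which $(Y,w)$ is rich is at most $o(R^D)/\big(R\binom RD\big)=o(1/R)$.

Suppose that neither event occurs and the probe is covered. Then more than $D-s=sD_0$ points carry a matching label of $\Lambda$, while each value in $O$ serves fewer than $D_0$ of them. Thus $O$ contains at least $s$ of the at most $DL$ values that labels of $\Lambda$ take on $Y$. This has probability at most $(DL/R)^s=O(R^{-4})$. □

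Each probe will become a small group of objects, as illustrated in Table 1.

**Table 1.** The group of a probe with $Y=\{\alpha,\beta,\gamma\}$, drawn as if $D=3$. The first and third labels match. No matching label is selected at $\gamma$, so one of $o$ and $o_\gamma$ must be left out of $X$.

| | $(\alpha,g)$ | $(\alpha,g')$ | $(\beta,g'')$ | $d$ |
|---|---|---|---|---|
| $o$ | 0 | 0 | 0 | 1 |
| $o_\alpha$ | 1 | 0 | 0 | 0 |
| $o_\beta$ | 0 | 0 | 1 | 0 |
| $o_\gamma$ | 0 | 0 | 0 | 0 |

**Theorem 1.** *Assume randomized ETH. Let $\varepsilon\in(0,1)$ be rational and let $\eta>0$. No randomized polynomial-time algorithm achieves ratio $|U|^{1/3-\eta}$ for M$\varepsilon$DBP with probability at least $2/3$. This holds even for consistent systems with $2^{(\log|U|)^{O(1)}}$ binary attributes and $\kappa=\lfloor1/(1-\varepsilon)\rfloor+1$ decision values.*

*Proof.* We may assume that $\eta$ is rational and less than $1/3$. Given $\varphi$, draw $\Omega$ as in Proposition 4, and then draw $R^3$ independent random probes. We assume that $\Omega$ has the stated property, which fails with probability $o(1)$.

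*Objects.* For each probe $(Y,O)$, create a group consisting of an object $o$ with decision 1 and objects $o_\alpha$, $\alpha\in Y$, with decision 0. Add $x$ padding groups, each having $\kappa$ objects with decisions $0,\dots,\kappa-1$. Here $x$ is the least positive integer for which
$$e:=R^3-R^2/2+(\kappa-1)x\ \ge\ \varepsilon\big((D+1)R^3+\kappa x\big).$$
Since $\kappa-1>\varepsilon\kappa$, we have $x=O(R^3)$. Finally, add one-object groups with decision 0 until $N=\lceil e/\varepsilon\rceil$. Then $N=\Theta(R^3)$ and $\lfloor\varepsilon N\rfloor=e$. So $B$ is feasible exactly when $N-m_B(U)\le e$.

*Attributes.* There are three kinds:

1. The $\lceil\log_2N\rceil$ bits of the number of an object's group.
2. For each valid label $(\alpha,g)$, an attribute equal to 1 exactly on the objects $o_\alpha$ of the probes that this label matches.
3. The indicator of each object. These make the system consistent.

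Let $\Lambda$ be a set of valid labels, and let $\mathrm{cov}(\Lambda)$ count the drawn probes that it covers. If $B$ consists of all group bits and the attributes of $\Lambda$, then
$$N-m_B(U)=R^3-\mathrm{cov}(\Lambda)+(\kappa-1)x.\tag{2}$$
Indeed, a covered probe loses no object, an uncovered probe loses exactly one, and a padding group loses $\kappa-1$. Also, adding one indicator to any attribute set increases $m_B(U)$ by at most one.

*Size.* The number of labels is at most
$$R\,p^{r(q+1)^{D-1}}=2^{O(h^{D-1/2})}.$$
This is $2^{o(n)}$. It is also $2^{(\log N)^{O(1)}}$, because $\log N=\Theta(\sqrt h)$. Finding $p$ and drawing the probes take time $R^{O(1)}$. Hence the whole table is constructed in time $2^{o(n)}$.

*Satisfiable formulas.* For the $R$ labels of Proposition 7, $\mathrm{cov}(\Lambda)$ is binomial with mean $R^2$. It is at least $R^2/2$ with probability $1-o(1)$. By (2), we then have $\mathrm{opt}\le R+\lceil\log_2N\rceil\le2R$.

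*Unsatisfiable formulas.* Suppose that a feasible set has at most $K$ attributes, and let $\Lambda$ be its set of labels. Add all group bits to it and remove its indicators. By (2),
$$\mathrm{cov}(\Lambda)\ge R^2/2-K\ge R^2/4.$$
For a fixed $\Lambda$ of size at most $K$, Proposition 7 bounds the probability of this event by
$$\binom{R^3}{R^2/4}\big(o(1/R)\big)^{R^2/4}\le2^{-R^2}.$$
There are only $2^{Kn^{O(1)}}=2^{o(R^2)}$ such sets $\Lambda$. So $\mathrm{opt}>K$ with probability $1-o(1)$.

Finally, $2R\cdot N^{1/3-\eta}=O(R^{2-3\eta})$, which is less than $K$ for large $n$. An algorithm with the stated ratio would therefore decide satisfiability with bounded error in time $2^{o(n)}$. □

For $\varepsilon<1/2$, the construction uses two decision values. In general, $\kappa$ cannot be lowered, because with fewer decision values the empty set is feasible. The assumption $\varepsilon>0$ is also needed. For $\varepsilon=0$ one must discern all pairs with different decisions, and greedy set cover achieves ratio $O(\log N)$.

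## 5 Approximate Search for Bireducts

The algorithm first selects attributes that split off many objects. It then guesses one attribute of an optimal solution and works on the small subtable affected by that attribute. Chlamtáč, Makarychev and Vakilian [19] used this pattern to obtain a cube-root ratio for Red-Blue Set Cover. Here we must also handle classes whose majority decision changes only through the joint effect of many attributes.

The notation of this section is independent of Sections 3 and 4. Put $\lambda=1+\log_2N$. For a nonempty $P\subseteq U$ and $a\in A$, fix a most frequent value of $a$ on $P$, and let $P^a$ consist of the objects of $P$ with any other value. Every $\{a\}$-class within $P^a$ has at most $|P|/2$ objects. For $I\subseteq A$, put $P^I=\bigcup_{a\in I}P^a$.

We begin with a procedure for subtables. Its first stage uses an entropy potential similar to that used for test sets in [20].

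**Proposition 8.** *Given $S\subseteq U$, $B\subseteq A$ and an integer $1\le k\le N$, one can compute in polynomial time a set $J\subseteq A$ such that $|J|\le3\lambda\sqrt{k|S|}$ and $m_{B\cup J}(S)\ge m_{B\cup B^*}(S)$ for every $B^*\subseteq A$ with $|B^*|\le k$.*

*Proof.* Assume $S\neq\emptyset$ and put $\Delta=\sqrt{|S|/k}$. Starting from $C=B$, add an attribute $a$ whenever $\sum_{P\in S/C}|P^a|>\Delta$. Each addition lowers $\sum_{P\in S/C}|P|\log_2|P|$ by more than $\Delta$. So there are at most $\lambda\sqrt{k|S|}$ additions.

Fix the final $C$. For $P\in S/C$, a decision $v$ and $I\subseteq A$, define
$$\mathrm{cost}_P(I)=\sum_{a\in I}|P^a|,\qquad \mathrm{val}_{P,v}(I)=m_A(P^I)+n_v(P\setminus P^I).$$
Attributes with $P^a=\emptyset$ affect neither quantity, and we omit them when working with $P$. The set $P\setminus P^I$ is empty or is a single $I$-class of $P$. Therefore
$$m_I(P)\le\max_v\mathrm{val}_{P,v}(I).\tag{3}$$
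Conversely, at most $|P^I|$ further attributes suffice to split $P^I$ into its $A$-classes. So from $I$ we can compute a set $I'$ with
$$|I'|\le2\,\mathrm{cost}_P(I),\qquad m_{I'}(P)\ge\mathrm{val}_{P,v}(I).\tag{4}$$

The difference $\mathrm{val}_{P,v}(I)-n_v(P)$ is the sum of the nonnegative integers $m(E)-n_v(E)$ over the $A$-classes $E$ of $P$ contained in $P^I$. It is thus a weighted coverage function of $I$, bounded by $N$. For such a function, the greedy algorithm reaches any attainable integer target at a cost of at most $1+\ln N\le\lambda$ times the minimum [21]. Run it for every $P$, every $v$ and every attainable target for $\mathrm{val}_{P,v}$ in $\{0,\dots,N\}$.

By dynamic programming over the integer costs, choose one of the resulting sets for each $P$, maximizing the sum of targets subject to total cost at most $\lambda k\Delta$. Since $\sum_P\mathrm{cost}_P(B^*)\le k\Delta$, inequality (3) shows that this sum is at least $m_{C\cup B^*}(S)$. By (4), it is realized by at most $2\lambda k\Delta=2\lambda\sqrt{k|S|}$ attributes. These and $C\setminus B$ form $J$. □

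The next procedure closes a constant fraction of the distance to the target $T$.

**Proposition 9.** *Suppose that some feasible set $B^*$ has at most $k$ attributes, where $1\le k\le N$. Given $k$ and a set $B$ with $t=T-m_B(U)>0$, one can compute in polynomial time a set $C\supseteq B$ such that*
$$|C\setminus B|=O(kN^{1/3}\lambda^2),\qquad m_C(U)\ge m_B(U)+t/4 .$$

*Proof.* We start from $C=B$ and add attributes one at a time, by two rules described below. We stop when the required gain has been reached. Sums over $P$ range over the current partition $U/C$.

*A potential.* Each class $P$ has a counter $G(P)$, initially zero. When $a$ is added, the class $P\setminus P^a$ receives the counter $G(P)+m_{\{a\}}(P)-m(P)$, and the other parts of $P$ receive zero. Thus $\sum_PG(P)=m_C(U)-m_B(U)$ at all times. For a class $P$, a decision $v$ and an attribute $a$, put
$$y(P)=G(P)+1,\qquad x(P,v)=m(P)-n_v(P)+y(P),$$
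$$\pi_a(P,v)=m_{\{a\}}(P^a)-n_v(P^a),\qquad \sigma_a(P,v)=\min\{1,\ \pi_a(P,v)/x(P,v)\}.$$
Note that $0\le\pi_a(P,v)\le|P^a|$. Informally, $\sigma_a(P,v)$ measures how far $a$ moves $v$ towards being the majority decision. Define
$$\Psi=\sum_P\sum_{u\in P}\Big(\ln\frac{x(P,d(u))}{y(P)^2}+3\lambda\log_2|P|\Big).$$
The natural logarithm here lies in $[-\lambda,\lambda]$, so $-N\lambda\le\Psi\le4N\lambda^2$.

Consider the addition of $a$. The class of an object in $P^a$ shrinks by at least half, so its term drops by at least $3\lambda-2\lambda\ge1$. Now take an object of $P\setminus P^a$ with decision $v$, and write $g=m_{\{a\}}(P)-m(P)$. Its $y$ becomes $y+g$, and its $x$ becomes $x+2g-\pi_a$. So $x/y^2$ is multiplied by
$$\Big(1-\frac{\pi_a}{x+2g}\Big)\cdot\frac{1+2g/x}{(1+g/y)^2}.$$
Since $y\le x$, both factors are at most 1. If $g\le x$, the first is at most $1-\pi_a/(3x)$. If $g>x$, the second is at most $3/4$. In either case the object's term drops by at least $\sigma_a(P,v)/4$. Hence $\Psi$ never increases, and it drops by at least a quarter of each of the sums
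$$\sum_P|P^a|,\qquad\sum_P\sum_vn_v(P)\,\sigma_a(P,v).\tag{5}$$

*Rule 1.* Put $\Delta=N^{2/3}/k$. If one of the sums (5) exceeds $\Delta$ for some $a$, add $a$. By the bounds on $\Psi$, this happens at most $20kN^{1/3}\lambda^2$ times in the whole run.

*Rule 2.* If Rule 1 does not apply, fix a most frequent decision $v_0(P)$ in each class, and compute two kinds of candidate sets.

1. For each $a$, let $Z_a=\bigcup_PP^a$. Apply Proposition 8 to $Z_a$, $C\cup\{a\}$ and $k$, and add $a$ to its output. Since $|Z_a|\le\Delta$, this candidate has at most $4\lambda N^{1/3}$ attributes.
2. Let $\Theta$ be the set of powers of two in $(1/(4k),1]$, so that $|\Theta|\le3\lambda$. For each $a$ and each $\theta\in\Theta$, form a set $S_{a,\theta}$ as follows. Whenever $\sigma_a(P,v)\ge\theta$, include the objects of $P$ with decision $v$ or $v_0(P)$. Apply Proposition 8 to $S_{a,\theta}$, $C$ and $k$.

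If $\sigma_a(P,v)\ge\theta$, then $m(P)\le n_v(P)+x(P,v)\le n_v(P)+|P^a|/\theta$. Both sums (5) are at most $\Delta$, so $|S_{a,\theta}|\le3\Delta/\theta$. A candidate of the second kind therefore has at most $6\lambda N^{1/3}/\theta$ attributes.

The *gain* of a candidate $J$ is $m_{C\cup J}(U)-m_C(U)$. Rule 2 adds all attributes of a candidate that has positive gain and satisfies
$$|J|\le288\,kN^{1/3}\lambda^2\cdot\min\{1,\ \mathrm{gain}/t\}.\tag{6}$$
The gains of all applications of Rule 2 except the last sum to less than $t/4$. So this rule adds $O(kN^{1/3}\lambda^2)$ attributes in total. Each application of either rule strictly refines $U/C$, so there are fewer than $N$ applications.

*A suitable candidate exists.* Suppose that Rule 1 does not apply and $m_C(U)<m_B(U)+t/4$. For each class $P$, let $P^\circ=P\setminus P^{B^*}$. Let $v_1=v_1(P)$ be a most frequent decision in $P^\circ$, chosen arbitrarily if $P^\circ$ is empty. Define the nonnegative integers
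$$z(P)=n_{v_1}(P^\circ)-n_{v_0}(P^\circ),\quad e_a(P)=m_{B^*}(P^a)-n_{v_0}(P^a),\quad e(P)=\sum_{a\in B^*}e_a(P).$$
For $a\in B^*$, the set $P^a$ is a union of $B^*$-classes of $P$. Each such class $E$ has $m(E)-n_v(E)\ge0$ for every decision $v$. Therefore
$$m_{B^*}(P^{B^*})-n_v(P^{B^*})\le\sum_{a\in B^*}\big(m_{B^*}(P^a)-n_v(P^a)\big).$$
Taking $v=v_0$ gives
$$m_{B^*}(P)-m(P)\le z(P)+e(P).\tag{7}$$
Taking $v=v_1$, and using $n_{v_0}(P^a)\le m_{\{a\}}(P^a)$, gives
$$z(P)+m(P)-n_{v_1}(P)=n_{v_0}(P^{B^*})-n_{v_1}(P^{B^*})\le e(P)+\sum_{a\in B^*}\pi_a(P,v_1).\tag{8}$$

Call $P$ *good* if $z(P)>e(P)+G(P)$. As $B^*$ is feasible, the left sides of (7) sum to more than $3t/4$. The counters sum to less than $t/4$. It follows that
$$\sum_{P\text{ good}}z(P)+2\sum_Pe(P)>t/2 .$$

Suppose first that $\sum_Pe(P)\ge t/8$. Then some $a\in B^*$ has $\sum_Pe_a(P)\ge t/(8k)$. Its candidate $J$ of the first kind contains $a$, so
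$$m_{C\cup J}(U)\ge m_{C\cup B^*}(Z_a)+\sum_Pn_{v_0}(P\setminus P^a)=m_C(U)+\sum_Pe_a(P).$$
This candidate satisfies (6).

Otherwise $\sum_{P\text{ good}}z(P)\ge t/4$. For a good class, (8) gives $\sum_{a\in B^*}\pi_a(P,v_1)\ge x(P,v_1)$, and hence $\sum_{a\in B^*}\sigma_a(P,v_1)\ge1$. Terms smaller than $1/(2k)$ contribute at most $1/2$ to this sum. Rounding the other terms down to powers of two yields
$$\sum_{a\in B^*}\ \sum_{\theta\in\Theta:\ \theta\le\sigma_a(P,v_1)}\theta\ \ge\ 1/4 .$$
Multiply by $z(P)$, sum over good classes, and average over $a$ and $\theta$. We obtain $a\in B^*$ and $\theta\in\Theta$ with
$$\sum_{P:\ \sigma_a(P,v_1(P))\ge\theta}z(P)\ \ge\ \frac{t}{48k\lambda\theta}.\tag{9}$$

Let $S=S_{a,\theta}$. Every class $P$ that meets $S$ has $m(S\cap P)=m(P)$. For a class counted in (9), $S$ contains all its objects with decisions $v_0$ and $v_1$, so
$$m_{B^*}(S\cap P)\ge n_{v_1}(P^\circ)+n_{v_0}(P\setminus P^\circ)=m(P)+z(P).$$
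By Proposition 8, the candidate $J$ for $S$ thus has $m_{C\cup J}(S)-m_C(S)\ge t/(48k\lambda\theta)$. Its gain on $U$ is at least as large, because $m_J(P)\ge m_J(S\cap P)$ for classes meeting $S$, and $m_J(P)\ge m(P)$ for the others. Since $48k\lambda\theta\ge1$ and $|J|\le6\lambda N^{1/3}/\theta$, it satisfies (6). □

**Theorem 2.** *There is a deterministic polynomial-time algorithm for M$\varepsilon$DBP with ratio $O(|U|^{1/3}\log^3|U|)$. It applies to arbitrary decision systems, and $\varepsilon\in[0,1)$ may be part of the input.*

*Proof.* If $A$ is not feasible, no $\varepsilon$-bireduct exists. If $\emptyset$ is feasible, it is optimal. Otherwise $1\le\mathrm{opt}<N$, since fewer than $N$ attributes generate the partition $U/A$.

For each $k=1,\dots,N$, start from $\emptyset$ and repeat the procedure of Proposition 9 until the set is feasible. Abandon this $k$ if neither rule can be applied. For $k=\mathrm{opt}$ this never happens. Each repetition multiplies the integer $T-m_B(U)$ by at most $3/4$, so $O(\lambda)$ repetitions suffice. They select $O(\mathrm{opt}\cdot N^{1/3}\lambda^3)$ attributes. Apply Proposition 1 to the smallest feasible set found. □

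The algorithm works for any integer target $T\le m_A(U)$, and the systems of Theorem 1 are consistent. Hence both theorems also apply to minimum approximate reducts defined by the relative condition $m_B(U)\ge(1-\varepsilon)\,m_A(U)$ of [2].

## 6 Conclusions

Under randomized ETH, the optimal exponent of $|U|$ in the approximation ratio for M$\varepsilon$DBP equals $1/3$, for every fixed rational $\varepsilon\in(0,1)$. Allowing any such fraction of outliers thus changes the achievable ratio from logarithmic to polynomial. No such change occurs when the tolerance is expressed in undiscerned pairs.

Two questions are left open. The first is whether the lower bound follows from $\mathrm P\ne\mathrm{NP}$, and whether it holds for tables with polynomially many attributes. The second is whether the logarithmic factors in Theorem 2 can be removed.
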